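# Strong Stabilization of Families of Linear Systems by Static Ensemble Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous families of linear systems over a compact parameter set without isolated points, all driven by the same input. We ask when a bounded static linear feedback makes every solution tend to zero uniformly in the parameter. Bounded free motion and a Hautus test on the imaginary axis are necessary. Given these two conditions, the geometry of the set $E$ of undamped frequencies enters. Stabilization is possible if $E$ is porous. It is impossible if $E$ has positive Hausdorff measure for a gauge $t\log^\alpha(1/t)$ with $0\le\alpha<1$. If $E$ is homogeneous, an explicit integral test is necessary and sufficient. For real-analytic drift on an interval, the exact condition is that $E$ be finite. These results hold for any state dimension and any number of inputs. We also construct a smooth, contractive, uniformly ensemble reachable single-input family with countable $E$ that cannot be stabilized in this way.

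## 1 Introduction

An ensemble is a parameter-dependent family of control systems whose members all receive the same input. Approximate steering of ensembles by open-loop inputs has been studied in detail, see [8, 11, 14]. Much less is known about feedback. Finite ensembles are treated in [10, 18]. Countable ensembles of unstable scalar systems are treated by Chen [5] and by Bosnich and Chen [4], who describe the general stabilizability question as an open problem. For parameter sets without isolated points, Schönlein and Wirth [19, Theorem 3.4] showed that a common feedback cannot create exponential stability, and they turned to inputs that depend on the parameter. Their theorem leaves open whether a common feedback can create asymptotic stability. That is the question studied here.

In Hilbert space there is a classical theory. If $A$ generates a contraction semigroup and $(A,B)$ is approximately controllable, then $u=-B^*x$ stabilizes weakly [2]. It stabilizes strongly if the imaginary spectrum is countable [1]; see also [7]. These results rest on the dissipativity of $A-BB^*$. The maximum norm, which controls every member of the ensemble, offers no such structure, and the main difficulty is to keep the closed loop bounded.

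Section 2 collects the tools. Section 3 constructs stabilizing feedbacks. Section 4 derives the obstructions and the resulting characterizations. Section 5 contains the example with countable imaginary spectrum, and Section 6 lists what remains open. The Appendix proves the covering properties that we use.

### Setting and Notation

Let $\mathbf P\subset\mathbb C$ be nonempty and compact. It is *perfect* if it has no isolated points. Let $X=C(\mathbf P,\mathbb C^n)$ with $\|x\|=\max_\theta|x(\theta)|$, where $|\cdot|$ is the Euclidean norm. Given continuous matrix functions $A:\mathbf P\to\mathbb C^{n\times n}$ and $B:\mathbf P\to\mathbb C^{n\times m}$, we study
$$\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t).\tag{1.1}$$
The induced operators $X\to X$ and $\mathbb C^m\to X$ are also written $A$ and $B$. The *critical set* is the compact set
$$E=\{\omega\in\mathbb R: i\omega\text{ is an eigenvalue of some }A(\theta)\}.$$

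**Definition 1.1.** The pair $(A,B)$ is *strongly stabilizable* if there is a bounded linear $F:X\to\mathbb C^m$ such that $\|e^{t(A+BF)}x\|\to0$ as $t\to\infty$ for every $x\in X$.

Two conditions occur throughout.

* **(N)** The free motion is bounded: $\sup_{t\ge0,\,\theta\in\mathbf P}\|e^{tA(\theta)}\|<\infty$.
* **(H)** For all $\omega\in\mathbb R$ and all distinct $\theta_1,\dots,\theta_k$, the matrix $[\,i\omega I-\operatorname{diag}(A(\theta_j)),\ \operatorname{col}(B(\theta_j))\,]$ has rank $kn$.

The pair is *uniformly ensemble reachable* if the ranges of the $A^kB$ span a dense subspace of $X$. This implies (H).

We write $Q(\omega,r)=[\omega-r,\omega+r]$. For $S\subset\mathbb R$, $|S|$ is its Lebesgue measure and $S_r$ its closed $r$-neighbourhood.

**Definition 1.2.** A compact set $S\subset\mathbb R$ is called

1. *porous* if, for some $c>0$, every interval $Q$ contains an interval of length $c|Q|$ that misses $S$;
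2. *sparse* if there is $K_0$ such that, for every $\varepsilon>0$, $S$ has a finite cover by intervals $Q(\omega_j,r_j)$ with
$$\sum_j r_j<\varepsilon,\qquad \sup_{\omega\in\mathbb R}\sum_j\frac{r_j}{r_j+|\omega-\omega_j|}\le K_0;$$
3. *homogeneous* if it carries a probability measure $\nu$ with $\nu(Q(\omega,r))\le C\nu(Q(\omega',r))$ for some $C$, all $\omega,\omega'\in S$ and all $r>0$.

Nonempty finite sets, intervals and central Cantor sets with arbitrary dissection ratios are homogeneous. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(A,B)$, on the set under consideration and, in Sections 4 and 5, on $F$.

### Novelty and main contribution

*Stabilization.* Theorem 3.5 shows that (N), (H) and sparseness of $E$ imply strong stabilizability, with arbitrarily small gain. Porous sets are sparse. No assumption is made on eigenvalue multiplicities or structure indices.

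*Characterization.* Let $\mathbf P$ be perfect and $E$ homogeneous. Theorem 4.4 states that $(A,B)$ is strongly stabilizable if and only if (N) and (H) hold and $S=E$ satisfies
$$\liminf_{r\to0}\ |S_r|\int_r^1\frac{dt}{t\,|S_t|}<\infty.\tag{1.2}$$
The middle-third Cantor set passes this test, while some Cantor sets of measure zero fail it. The same theorem settles the case of real-analytic $A$ on an interval. Theorem 4.3 gives necessary conditions for arbitrary $E$.

*Countable critical sets.* Theorem 5.3 shows that the Hilbert space result of [1] fails in the maximum norm. In particular, sparseness in Theorem 3.5 cannot be replaced by the vanishing of any Hausdorff measure.

Several known ideas enter the proofs. The construction uses eigenstructure assignment [15] and Blaschke–Potapov products [17]. Scalar products of this kind also underlie the infinite Ackermann formula of [5]. Lemma 4.1(i) uses a variation bound for rational functions in the manner of [13]. For scalar families, the functional in (4.3) is a normalized Cauchy transform, familiar from the work of Clark, Aleksandrov and Poltoratski, see [6].

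## 2 Preliminaries

### 2.1 Families with bounded free motion

For $f$ holomorphic near the closed left half-plane, put $\|f\|=\sup_{\operatorname{Re}z\le0}|f(z)|$.

**Proposition 2.1.** *If (N) holds, there is $M\ge1$ with $\|f(A(\theta))\|\le M\|f\|$ for all $\theta$ and $f$.*

*Proof.* By the Kreiss matrix theorem [12], each $A(\theta)$ is similar to a dissipative matrix, with condition numbers bounded independently of $\theta$. Dissipative matrices satisfy the estimate with constant one, by von Neumann's inequality [16]. ∎

**Lemma 2.2.** *Condition (H) holds if and only if no nonzero $\varphi\in X^*$ satisfies $\varphi B=0$ and $\varphi A=i\omega\varphi$ with $\omega$ real.*

*Proof.* A left null vector of a matrix in (H) yields such a $\varphi$, as a combination of point evaluations.

Conversely, (H) implies that $i\omega$ is an eigenvalue of $A(\theta)$ for at most $m$ parameters. Every $x$ vanishing near these parameters lies in the range of $i\omega-A$. Hence $\varphi$ is a combination of evaluations at these parameters, and (H) gives $\varphi=0$. ∎

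**Proposition 2.3.** *If $\mathbf P$ is perfect and $(A,B)$ is strongly stabilizable, then (N) and (H) hold.*

*Proof.* Let $T=A+BF$ be a stable closed loop. A functional as in Lemma 2.2 would satisfy $\varphi e^{tT}=e^{i\omega t}\varphi$, so (H) holds.

By uniform boundedness, $\sup_t\|e^{tT}\|<\infty$. Fix $t$, $\theta$ and a unit vector $v$. Choose distinct $\theta_k\to\theta$ and functions $x_k$ of norm one with disjoint supports and $x_k(\theta_k)=v$. Then $x_k\to0$ weakly. Since $e^{tT}-e^{tA}$ is compact,
$$|e^{tA(\theta)}v|\le\limsup_k\|e^{tA}x_k\|\le\|e^{tT}\|.\qquad∎$$

### 2.2 Tools from analysis and geometry

We use two classical facts.

* *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
* *The weak type inequality* [9, Chapters I and III]. Let $g(s)=\int d\sigma(z)/(s-z)$ for a complex measure $\sigma$ on $i\mathbb R$. Put $g^*(\omega)=\sup\{|g(s)|:\operatorname{Re}s>0,\ |\operatorname{Im}s-\omega|\le\operatorname{Re}s\}$. Then $|\{g^*>\lambda\}|\le C\|\sigma\|/\lambda$ with an absolute constant $C$.

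The next lemma is proved in the Appendix.

**Lemma 2.4.** *Let $S\subset\mathbb R$ be compact.*

*(i) If $S$ is porous, it is sparse.*

*(ii) Let $S$ be homogeneous and $d_k=1/|S_{2^{-k}}|$. Then $d_k\le d_{k+1}\le2d_k$, and $\nu(Q(\omega,2^{-k}))\asymp2^{-k}d_k$ for $\omega\in S$ and $k\ge0$. Condition (1.2) is equivalent to $\liminf_k(d_0+\dots+d_{k-1})/d_k<\infty$, and it implies that $S$ is sparse.*

*(iii) If $S$ is sparse, there is $K\ge1$ with the following property. For every nonempty $S'\subset S$ and $\varepsilon>0$, there is a finite cover of $S'$ by intervals $Q(\omega_j,r_j)$ with distinct centres in $S'$, such that $\sum r_j<\varepsilon$ and*
$$\sum\nolimits_j'\frac{r_j}{|\omega-\omega_j|}\le K\qquad(\omega\in\mathbb R).$$
*The prime means that at most one index, depending on $\omega$, is omitted.*

## 3 Construction of stabilizing ensemble feedback

In Lemmas 3.1–3.4 we assume (N) and (H), and that $E$ is nonempty and sparse. The feedback will be a sum of ever weaker corrections, each of which moves finitely many eigenvalues. We must prevent their overshoots from accumulating.

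### 3.1 Admissible operators

Call a bounded operator $T$ on $X$ *admissible* if there is a closed $T$-invariant subspace $Y$ of finite codimension such that $T=A$ on $Y$, and the operator induced on $X/Y$ has its spectrum in the open left half-plane. The operator $A$ is admissible with $Y=X$.

The set
$$\Phi=\{(\omega,\varphi)\in E\times X^*:\ \|\varphi\|\le1,\ \varphi A=i\omega\varphi\}$$
is compact when $X^*$ carries the weak-star topology. For admissible $T$ define
$$(J_Tx)(\omega,\varphi)=\lim_{t\to\infty}e^{-i\omega t}\varphi(e^{tT}x)=\varphi(x)+\int_0^\infty e^{-i\omega t}\varphi\big((T-A)e^{tT}x\big)\,dt.$$
The integrand decays exponentially, because $T-A$ vanishes on $Y$. Thus $J_T:X\to C(\Phi)$ is bounded. It satisfies $J_TTx=i\omega J_Tx$, and $J_T=J_A$ on $Y$. It records the part of $x$ that $T$ leaves undamped.

**Lemma 3.1.** *Let $T$ be admissible, and let $f$ range over entire functions.*

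*(i) There is $M_T$ with $\|f(T)\|\le M_T\|f\|$.*

*(ii) With $M_1=nM^2$, every $x\in X$ satisfies*
$$\limsup_{t\to\infty}\ \sup_{\|f\|\le1}\|f(T)e^{tT}x\|\le M_1\|J_Tx\|.$$

*(iii) The unit ball of $X$ has a finite subset $\mathcal K$ such that for every $x$ in the ball there is $x'\in\mathcal K$ with $\sup_{t\ge0}\|e^{tT}(x-x')\|\le3M$. In particular, $\|J_T(x-x')\|\le3M$.*

*Proof.* (i) Let $p$ be the characteristic polynomial of $T$ on $X/Y$. Write $f=hp+r$ with $h$ entire and $r$ a polynomial of degree less than $\deg p$. Cauchy's estimates at the zeros of $p$ and the maximum principle bound the coefficients of $r$, and $\|h\|$, by a multiple of $\|f\|$. Since $p(T)X\subset Y$, we have $f(T)=h(A)p(T)+r(T)$.

(ii) First let $T=A$. The imaginary eigenvalues of $A(\theta)$ are semisimple. Their spectral projections $\Pi$ are Cesàro limits of $e^{-i\omega t}e^{tA(\theta)}$, so they have norm at most $M$. For a unit row vector $v$, the functional $x\mapsto v\Pi x(\theta)/M$ therefore defines a point of $\Phi$. Hence
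$$\limsup_t|e^{tA(\theta)}x(\theta)|\le nM\|J_Ax\|.$$
Given $\varepsilon>0$, cover $\mathbf P$ by finitely many open sets, on each of which $|e^{t'A(\theta)}x(\theta)|\le nM\|J_Ax\|+\varepsilon$ for a common time $t'$. Proposition 2.1, applied to $f(z)e^{(t-t')z}$, gives the claim.

For general $T$, write $e^{\tau T}x=y_\tau+e_\tau$ with $y_\tau\in Y$ and $e_\tau\to0$. Then $\|J_Ay_\tau\|\to\|J_Tx\|$. Apply the first case to $y_\tau$ and (i) to $e_\tau$, and let $\tau\to\infty$.

(iii) The image of the unit ball in $X/Y$ is totally bounded. So we can arrange $x-x'=y+e$ with $y\in Y$ and $\|e\|\le\varepsilon$. The orbit of $x-x'$ is then bounded by $M(2+\varepsilon)+M_T\varepsilon$. ∎

### 3.2 Damping finitely many vectors

We first allow an arbitrary auxiliary input operator $\tilde B:\mathbb C^m\to X$, with columns $b_1,\dots,b_m$. For $p\in\Phi$ consider the row vector
$$\psi_T(p)=\big(J_Tb_1(p),\dots,J_Tb_m(p)\big).$$
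Call $T'=T+\tilde B\tilde F$ an *$(\varepsilon,C)$-modification* of $T$ if $\|\tilde F\|<\varepsilon$, if $T'$ is admissible with a subspace $Y'\subset Y\cap\ker\tilde F$, and if
$$\|e^{tT'}x-e^{tT}x\|\le C\|J_Tx\|\qquad(t\ge0,\ x\in X).\tag{3.1}$$
In this case $\|J_{T'}x\|\le(1+C)\|J_Tx\|$. Hence an $(\varepsilon,C)$-modification followed by an $(\varepsilon',C')$-modification is an $(\varepsilon+\varepsilon',\,C+C'+CC')$-modification.

Fix a $\frac1{32}$-net of $N_0$ points in the shell $\{\psi\in\mathbb C^{1\times m}:\frac12\le|\psi|\le1\}$. With $K$ from Lemma 2.4(iii) for $S=E$, put
$$\eta=\frac1{64N_0},\qquad\kappa=\frac\eta K,\qquad\ell_0=\frac{\kappa^2}{100}.$$

**Lemma 3.2.** *There is a constant $C_1$, independent of $T$, $\tilde B$ and $\varepsilon$, with the following property. Let $T$ be admissible with $|\psi_T|\le1$ on $\Phi$, let $\psi^\circ$ be a point of the net, and let $\varepsilon>0$. Then there is an $(\varepsilon,C_1)$-modification $T'$ for which the loss $\ell=|\psi_T|^2-|\psi_{T'}|^2$ satisfies*
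$$\ell\ge0,\qquad|\psi_{T'}-\psi_T|\le\eta+\sqrt\ell\qquad\text{on }\Phi,$$
*and $\ell\ge\ell_0$ on $\Phi'=\{p:|\psi_T(p)-\psi^\circ|\le\frac1{16}\}$.*

*Proof.* We may assume $\Phi'\ne\emptyset$. Apply Lemma 2.4(iii) to the set of frequencies occurring in $\Phi'$, with $\sum r_j$ as small as will be needed. Choose $p_j=(\omega_j,\varphi_j)\in\Phi'$ for $1\le j\le N$, and set
$$\psi_j=\psi_T(p_j),\qquad \xi_j(x)=J_Tx(p_j),\qquad a_j=\kappa r_j,\qquad\lambda_j=i\omega_j-a_j.$$
Then $\xi_jT=i\omega_j\xi_j$, $\xi_j\tilde B=\psi_j$, $|\psi_j|\ge\frac7{16}$, and
$$\sum\nolimits_j'\frac{a_j}{|\omega-\omega_j|}\le\eta\qquad(\omega\in\mathbb R).\tag{3.2}$$

*The product.* Put $\Xi_0=I$ and
$$\Xi_j(s)=\Xi_{j-1}(s)\Big(I-\frac{a_jv_j^*v_j}{s-\lambda_j}\Big),$$
where $v_j$ is the unit row in the direction of $\psi_j\Xi_{j-1}(i\omega_j)$. By (3.2), $\|\Xi_{j-1}(s)-I\|\le e^\eta-1\le2\eta$ when $\operatorname{Im}s=\omega_j$, so $v_j$ is well defined. The product $\Xi=\Xi_N$ satisfies $\psi_j\Xi(i\omega_j)=0$. Its partial fraction expansion is
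$$\Xi(s)=I-\sum_j\frac{a_jw_jz_j}{s-\lambda_j},\qquad w_j=\Xi_{j-1}(\lambda_j)v_j^*,$$
with certain rows $z_j$. Here $|w_j|\le2$ and $|\psi_jw_j|\ge\frac7{16}-6\eta$.

*The feedback.* Let $\Theta_{lj}=a_j\psi_lw_j/(\lambda_j-i\omega_l)$. By (3.2), the off-diagonal entries in each row have absolute sum at most $2\eta$. Hence $\Theta$ is invertible, and $\|\Theta^{-1}\|\le4$ in the maximum norm. Define functionals $c_j$ and the feedback by
$$\sum_j\Theta_{lj}c_j=\xi_l,\qquad\tilde F=\sum_ja_jw_jc_j.$$
Then $|c_j(x)|\le4\|J_Tx\|$, so $\|\tilde F\|<\varepsilon$ if $\sum r_j$ is small. For $T'=T+\tilde B\tilde F$ we get
$$\xi_lT'=i\omega_l\xi_l+\sum_ja_j\psi_lw_jc_j=\sum_j\Theta_{lj}\lambda_jc_j,$$
that is, $c_jT'=\lambda_jc_j$. Thus $T'$ is admissible with $Y'=Y\cap\bigcap_j\ker\xi_j$, and
$$e^{tT'}x=e^{tT}x+\int_0^te^{(t-\tau)T}\tilde Bu(\tau)\,d\tau,\qquad u(\tau)=\sum_ja_jw_jc_j(x)e^{\lambda_j\tau}.\tag{3.3}$$
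The relations $\psi_l\Xi(i\omega_l)=0$ read $\psi_l=-\sum_j\Theta_{lj}z_j$, so $c_j\tilde B=-z_j$. Passing to the limit in (3.3) gives
$$\psi_{T'}(\omega,\varphi)=\psi_T(\omega,\varphi)\,\Xi(i\omega).\tag{3.4}$$

*The overshoot.* Let $f_t(z)=\int_0^te^{z(t-\tau)}u(\tau)\,d\tau$, with components $f_{t,l}$. For $\operatorname{Re}z\le0$,
$$a_j\Big|\int_0^te^{z(t-\tau)}e^{\lambda_j\tau}d\tau\Big|\le\min\Big\{1,\frac{2a_j}{|\operatorname{Im}z-\omega_j|}\Big\}.$$
So (3.2) gives $\|f_{t,l}\|\le16\|J_Tx\|$. By Lemma 3.1(ii) there is $t_0$, independent of the cover, with $\|f(T)e^{t_0T}b_l\|\le(M_1+1)\|f\|$ for all $l$ and all entire $f$.

For $t\ge t_0$, the part of the integral in (3.3) over $[0,t-t_0]$ equals $\sum_lf_{t-t_0,l}(T)e^{t_0T}b_l$. Its norm is at most $16m(M_1+1)\|J_Tx\|$. The remaining part, or the whole integral if $t<t_0$, has norm at most $8t_0M_T\|\tilde B\|\,\|J_Tx\|\sum a_j$. For small $\sum r_j$ this proves (3.1) with $C_1=16m(M_1+1)+1$.

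*The loss.* Fix $p=(\omega,\varphi)$, write $\psi=\psi_T(p)$, and put
$$\mu_j=|\psi\,\Xi_{j-1}(i\omega)v_j^*|\,\frac{a_j}{|i\omega-\lambda_j|}.$$
The $j$-th factor in (3.4) moves the row by $\mu_j$ and lowers its squared norm by exactly $\mu_j^2$. Hence $\ell(p)=\sum\mu_j^2$, and (3.2) gives $\sum\mu_j\le\eta+\sqrt{\ell(p)}$.

Finally, suppose $p\in\Phi'$ and $\ell(p)<\ell_0$. Choose $j$ with $|\omega-\omega_j|\le r_j$. The row $\psi\,\Xi_{j-1}(i\omega)$ is within $\frac18+4\eta\le\frac3{16}$ of $\psi_j\Xi_{j-1}(i\omega_j)$. The latter has direction $v_j$ and norm at least $\frac{13}{32}$. Therefore $\mu_j\ge\frac7{32}\cdot\frac\kappa2>\frac\kappa{10}$, a contradiction. ∎

**Lemma 3.3.** *There is $C_2$ such that, for all admissible $T$, all $\tilde B$ and all $\varepsilon>0$, some $(\varepsilon,C_2)$-modification satisfies*
$$\max_\Phi|\psi_{T'}|\le\frac{\max_\Phi|\psi_T|}{16m^{3/2}}.$$

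*Proof.* We may scale $\tilde B$ so that $\max|\psi_T|=1$. Apply Lemma 3.2 successively for all points of the net.

Suppose a row of initial norm at least $\frac12$ has total loss less than $\ell_0$. Then it moves by at most $2\eta N_0=\frac1{32}$ altogether. So it belongs to $\Phi'$ when the net point nearest to its initial value is treated, and it loses $\ell_0$ in that step. This is a contradiction.

One cycle therefore reduces the maximum by the factor $\sqrt{1-\ell_0}$. A fixed number of cycles, with rescaling in between, proves the lemma. ∎

We now return to the true input operator.

**Lemma 3.4.** *Let $T=A+BF$ be admissible, $\mathcal K\subset X$ finite and $\varepsilon>0$. There is an admissible $T'=A+BF'$ with $\|F'-F\|<\varepsilon$ such that*
$$\|J_{T'}x\|\le\tfrac12\|J_Tx\|+\varepsilon\qquad(x\in\mathcal K),\tag{3.5}$$
$$\|e^{tT'}x-e^{tT}x\|\le C_2\|J_Tx\|+\varepsilon\|x\|\qquad(t\ge0,\ x\in X).\tag{3.6}$$

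*Proof.* Let $\mathcal K'$ consist of the vectors $x/\|J_Tx\|$ with $x\in\mathcal K$ and $J_Tx\ne0$. Put $\delta=1/(8+8C_2)$.

*Choice of $\tilde B$.* For $\omega\in E$ let $|x|_\omega=\max\{|J_Tx(\omega,\varphi)|:(\omega,\varphi)\in\Phi\}$. By compactness of $\Phi$, this seminorm is upper semicontinuous in $\omega$.

For fixed $\omega$, the functionals $J_T(\cdot)(\omega,\varphi)$ span a space of eigenfunctionals of $T$. If an element of this space annihilates $B$, it is an eigenfunctional of $A$, so it vanishes by Lemma 2.2. Consequently $B$ maps $\mathbb C^m$ onto $X/\ker|\cdot|_\omega$. Auerbach's lemma gives $u_1,\dots,u_m\in\mathbb C^m$, some possibly zero, and numbers $\gamma_{x,l}$ with
$$|Bu_l|_\omega\le1,\qquad|\gamma_{x,l}|\le1,\qquad\Big|x-\sum_l\gamma_{x,l}Bu_l\Big|_\omega=0\qquad(x\in\mathcal K').$$
Near $\omega$ these three quantities remain below $2$, $2$ and $\delta$.

As $E$ is a compact null set, it splits into finitely many disjoint compact pieces, each lying in one such neighbourhood. So $u_l$ and $\gamma_{x,l}$ can be taken locally constant on $E$. Approximate them uniformly by polynomials in $i\omega$, and use $J_TT^kx=(i\omega)^kJ_Tx$. This gives a finite sum $\tilde B=\sum_kT^kBV_k$ with $V_k\in\mathbb C^{m\times m}$, and polynomials $\gamma_{x,l}$, such that
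$$\|J_Tb_l\|\le2,\qquad\max_{iE}|\gamma_{x,l}|\le2,\qquad\Big\|J_T\Big(x-\sum_l\gamma_{x,l}(T)b_l\Big)\Big\|\le\delta.$$

*Damping.* Let $\tilde T=T+\tilde B\tilde F$ be given by Lemma 3.3, with $\|\tilde F\|$ arbitrarily small. Then $\|J_{\tilde T}b_l\|\le1/(8m)$. Replacing $\gamma_{x,l}(T)$ by $\gamma_{x,l}(\tilde T)$ shows that, for $x\in\mathcal K'$,
$$\|J_{\tilde T}x\|\le(1+C_2)\delta+\tfrac14+O(\|\tilde F\|)\le\tfrac12.$$
Thus $\tilde T$ satisfies (3.5) and (3.6) without the terms involving $\varepsilon$.

*Realization through $B$.* Put
$$U=I+\sum_k\sum_{j<k}T^{k-1-j}BV_k\tilde F\tilde T^j.$$
Telescoping gives $U\tilde T-TU=B\sum_kV_k\tilde F\tilde T^k$. Since $\|U-I\|=O(\|\tilde F\|)$, the operator $T'=U\tilde TU^{-1}$ has the form $A+BF'$ with $\|F'-F\|=O(\|\tilde F\|)$. It is admissible, because $U=I$ on the subspace belonging to $\tilde T$.

Finally, $\|e^{t\tilde T}\|\le M_T+C_2\|J_T\|$. Hence $\sup_t\|e^{tT'}-e^{t\tilde T}\|$ and $\|J_{T'}-J_{\tilde T}\|$ are $O(\|\tilde F\|)$. ∎

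### 3.3 The stabilization theorem

**Theorem 3.5.** *Let $\mathbf P$ be compact. Suppose that (N) and (H) hold and that $E$ is sparse, for instance porous. Then $(A,B)$ is strongly stabilizable by feedbacks of arbitrarily small norm.*

*Proof.* If $E$ is empty, the spectrum of $A$ lies in the open left half-plane and $F=0$ works. Otherwise fix $\varepsilon\in(0,1)$ and a dense sequence $(x_j)$ in $X$. Put
$$c=6+6M(1+C_2),\qquad M_2=M_1c+3M+1.$$
Starting from $T_0=A$ and $t_{-1}=0$, we construct admissible operators $T_k=A+BF_k$ with $\|J_{T_k}\|\le c$.

Given $T_k$, Lemma 3.1(ii) and (iii) provide $t_k>t_{k-1}+1$ such that
$$\|e^{tT_k}\|\le M_2\quad(t\ge t_k),\qquad\|e^{t_kT_k}x_j\|\le M_1\|J_{T_k}x_j\|+2^{-k}\quad(j\le k).\tag{3.7}$$
Obtain $T_{k+1}$ from Lemma 3.4, applied to $x_1,\dots,x_k$ together with the finite set of Lemma 3.1(iii). Take the tolerance below $2^{-k-1}\varepsilon$, and so small that $\|e^{tT_{k+1}}-e^{tT_k}\|\le2^{-k}$ on $[0,t_k]$.

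Split a vector of the unit ball as $x'+(x-x')$ according to Lemma 3.1(iii). Applying (3.5) to the first term and (3.6) to the second gives
$$\|J_{T_{k+1}}\|\le\big(\tfrac c2+1\big)+\big(3M(1+C_2)+2\big)=c.$$
So the induction continues. Also, (3.5) gives $J_{T_k}x_j\to0$ for each $j$.

The $F_k$ converge to some $F$ with $\|F\|\le\varepsilon$. For $T=A+BF$ we have $\|e^{tT}-e^{tT_k}\|\le2^{1-k}$ on $[0,t_k]$. For $t_k\le t\le t_{k+1}$, (3.6) and (3.7) yield
$$\|e^{tT}\|\le\|e^{tT_{k+1}}\|+1\le M_2+C_2c+2.$$
Thus the closed-loop semigroup is bounded. By (3.7), $e^{t_kT}x_j\to0$ for each $j$. Boundedness and density now give $e^{tT}x\to0$ for all $x$. ∎

## 4 Obstructions and characterizations

### 4.1 Estimates for the return difference

Assume (N), and let $F:X\to\mathbb C^m$ be bounded. For $\operatorname{Re}s>0$ and a row vector $y$, put
$$R(s)=(s-A)^{-1},\qquad G(s)=I-FR(s)B,\qquad D(s,y)=\operatorname{Re}s\,\|yFR(s)^2\|.$$
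We have $\|R(s)\|\le M/\operatorname{Re}s$ and
$$R(s)=R(s')\big(I-(s-s')R(s)\big).\tag{4.1}$$
In particular, $D(s,y)\asymp D(s',y)$ when $|s-s'|\lesssim\operatorname{Re}s\asymp\operatorname{Re}s'$. When a frequency $\omega$ is understood, a subscript $k$ on $R$, $G$ or $D$ denotes evaluation at $i\omega+2^{-k}$.

**Lemma 4.1.** *(i) For all $\omega$, $y$ and $j\ge0$, we have $\sum_{k=0}^jD_k(y)\lesssim\|yFR_j\|$.*

*(ii) Let $s_0=\delta+i\omega_0$ with $\delta>0$. There is a function $\Lambda\ge1$ on $Q(\omega_0,4\delta)$ with $|\{\Lambda>\lambda\}|\lesssim\delta/\lambda$ for all $\lambda>0$, such that*
$$|y(G(s)-G(s_0))|\le\Lambda(\omega)D(s_0,y)$$
*for all $y$, whenever $|\operatorname{Im}s-\omega|\le\operatorname{Re}s\le4\delta$.*

*Proof.* (i) Write $yFx=\int v(\theta)x(\theta)\,d\mu(\theta)$ with $\mu\ge0$. Then $\|yFf(A)\|=\int|v(\theta)f(A(\theta))|\,d\mu$.

For fixed $\theta$ put $h(\delta)=v(\theta)(i\omega+\delta-A(\theta))^{-1}$. By (4.1), $|h(\delta)|\le(1+M)|h(2^{-j})|$ for $\delta\ge2^{-j}$. The real components of $h$ are rational of degree at most $2n$, so they have a bounded number of monotonicity intervals. Using (4.1) once more,
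$$\sum_{k=0}^j2^{-k}|h'(2^{-k})|\lesssim\int_{2^{-j}}^\infty|h'(\delta)|\,d\delta\lesssim|h(2^{-j})|.$$
Now integrate with respect to $\mu$.

(ii) Put $\chi=\delta\,yFR(s_0)^2$, so that $\|\chi\|=D(s_0,y)$. By (4.1),
$$y(G(s)-G(s_0))=\frac{s-s_0}\delta\,\chi\big(I-(s-s_0)R(s)\big)B.$$
As $y$ varies, $\chi$ ranges over a space of dimension at most $m$. Take an Auerbach basis $(\chi_l)$ of it, and let $b$ be a column of $B$.

By Proposition 2.1, the functional $f\mapsto\chi_lf(A)b$ on the span of the functions $z\mapsto(s-z)^{-1}$ is bounded in the supremum norm on $i\mathbb R$. By the Hahn–Banach theorem, $g_{l,b}(s)=\chi_lR(s)b$ is the Cauchy transform of a measure on $i\mathbb R$ of norm at most $M\|b\|$. Take $\Lambda=C(1+\delta\sum_{l,b}g_{l,b}^*)$ and apply the weak type inequality. ∎

For $0\le k<j$, let $\Lambda_{k,j}(\omega)$ be the least number $\Lambda\ge1$ such that
$$|y(G_{j'}-G_k)|\le\Lambda D_k(y)\qquad\text{for all $y$ and all }k\le j'\le j.$$
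Let $Q$ be an interval of length $2^{-k}$, and apply Lemma 4.1(ii) at its centre with $\delta=2^{-k}$. Then $\Lambda_{k,j}(\omega)\lesssim\Lambda(\omega')$ for $\omega\in Q$ and $|\omega'-\omega|\le2^{-j}$. Hence
$$Q\cap\{\Lambda_{k,j}>\lambda\}\ \text{ is covered by }\lesssim2^{j-k}/\lambda\text{ intervals of length }2^{-j}.\tag{4.2}$$

Now suppose that $F$ is stabilizing, and put $T=A+BF$. Then $G(s)$ is invertible, and $(s-T)^{-1}=R+RBG^{-1}FR$. For $\omega\in E$ choose $\varphi$ of norm one with $\varphi A=i\omega\varphi$, and set $y(s)=\varphi BG(s)^{-1}$. Stability forces $\varphi B\neq0$. The resolvent formula and $G+FRB=I$ give
$$y(s)FR(s)=(s-i\omega)\varphi(s-T)^{-1}-\varphi,\qquad y(s)=(s-i\omega)\varphi(s-T)^{-1}B.\tag{4.3}$$
Since $e^{tT}$ is bounded and tends to zero strongly, we obtain
$$\|y(s)FR(s)\|\lesssim1\ \text{ if }|\operatorname{Im}s-\omega|\le\operatorname{Re}s,\qquad\lim_{\delta\downarrow0}y(i\omega+\delta)=0.\tag{4.4}$$

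**Lemma 4.2.** *Let $F$ be stabilizing, let $\omega\in E$, and let $0\le k_0<k_1<\cdots$ be integers. Then the numbers*
$$\Gamma_l(\omega)=\sum_{k_{l-1}\le k<k_l}\frac1{\Lambda_{k,k_{l+1}}(\omega)}$$
*do not tend to infinity.*

*Proof.* Suppose $\Gamma_l(\omega)\ge L$ for all $l\ge l_0$. For $k_{l-1}\le k<k_l\le j\le k_{l+1}$ we have
$$|y(G_j-G_{k_l})|\le2\Lambda_{k,k_{l+1}}(\omega)D_k(y).$$
Divide by $\Lambda_{k,k_{l+1}}(\omega)$ and sum over $k$. Then sum over the blocks and use Lemma 4.1(i). This gives, for all $y$ and all $j\ge k_{l_0}$,
$$|y(G_j-G_{k_{l_0}})|\le\frac2L\sum_{k\le j}D_k(y)\lesssim\frac{\|yFR_j\|}L.$$
Insert $y=y(i\omega+2^{-j})$ and let $j\to\infty$. By (4.4), $|\varphi B|\lesssim1/L$. Since $\varphi B\ne0$, $L$ cannot be arbitrarily large. ∎

### 4.2 Necessary and sufficient conditions

**Theorem 4.3.** *Let $\mathbf P$ be perfect and $(A,B)$ strongly stabilizable. Then:*

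*(i) $E$ has zero Hausdorff measure for the gauge $t\log^\alpha(1/t)$, for every $0\le\alpha<1$. In particular, $|E|=0$.*

*(ii) Every homogeneous compact set $S\subset E$ satisfies (1.2).*

*Proof.* Condition (N) holds by Proposition 2.3. We use a common setup for both parts.

Let $S\subset E$ be compact. Choose integers $k_l$ as in Lemma 4.2, numbers $L_l\to\infty$, and positive weights $\pi_k$ that sum to one on each block $k_{l-1}\le k<k_l$. Put $r_l=2^{-k_l}$ and
$$Z_l=\{\omega\in S:\Gamma_l(\omega)<L_l\}.$$
By Lemma 4.2, every point of $S$ lies in infinitely many $Z_l$.

Let $Z_l^+$ and $U_k$ be the open $3r_{l+1}$-neighbourhoods of $Z_l$ and of $S\cap\{\Lambda_{k,k_{l+1}}>1/(2L_l\pi_k)\}$. At a point of $Z_l$, the indices with $1/\Lambda_{k,k_{l+1}}\ge2L_l\pi_k$ have total weight less than $\frac12$. Therefore
$$\mathbf 1_{Z_l^+}\le2\sum_{k_{l-1}\le k<k_l}\pi_k\mathbf 1_{U_k}.\tag{4.5}$$

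(i) Take $S=E$, $k_l=2^l$, $L_l=l$ and $\pi_k=2^{1-l}$. By (4.2), $|U_k|\lesssim l2^{-l}$, and by (4.5) the same holds for $|Z_l^+|$. So $Z_l$ is covered by $\lesssim l2^{-l}/r_{l+1}$ intervals of length $r_{l+1}$. The gauge sum of this cover is $\lesssim l2^{(\alpha-1)l}$, which is summable in $l$. This proves (i).

(ii) Suppose that $S$ is homogeneous and violates (1.2). By Lemma 2.4(ii), $d_k=o(d_0+\dots+d_{k-1})$. For large $l$, let $k_l$ be the first $k$ with $d_0+\dots+d_{k-1}\ge2^l$. Then
$$\sigma_l:=\sum_{k_{l-1}\le k<k_l}d_k\asymp2^l,\qquad d_{k_{l+1}}=o(2^l).$$
Take $\pi_k=d_k/\sigma_l$ and $L_l=(\sigma_l/d_{k_{l+1}})^{1/2}$.

Let $Q=Q(\omega,r)$ with $\omega\in S$ and $r_{l-1}\le r\le1$. For $k$ in the $l$-th block, $S\cap Q(\omega,4r)$ is covered by $\lesssim\nu(Q)2^k/d_k$ intervals of length $2^{-k}$. Apply (4.2) to each of them. Every interval of length $7r_{l+1}$ has $\nu$-measure $\lesssim r_{l+1}d_{k_{l+1}}$, so
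$$\nu(Q\cap U_k)\lesssim\nu(Q)\,\frac{L_l\pi_kd_{k_{l+1}}}{d_k}=\frac{\nu(Q)}{L_l}.$$
By (4.5), also $\nu(Q\cap Z_l^+)\lesssim\nu(Q)/L_l$.

Call $\omega\in S$ *$l$-good* if $Z_l^+$ takes up at most half of the $\nu$-measure of $Q(\omega,r_l)$. For any $\omega\in S$, Fubini's theorem and homogeneity show that the points of $Q(\omega,r_l)$ which are not $(l+1)$-good have measure
$$\lesssim\nu\big(Z_{l+1}^+\cap Q(\omega,2r_l)\big)\lesssim\nu(Q(\omega,r_l))/L_{l+1}.$$
For large $l$ this is less than half of $\nu(Q(\omega,r_l))$. Thus good points exist. Moreover, given an $l$-good point $\omega_l$, we can choose an $(l+1)$-good point $\omega_{l+1}\in Q(\omega_l,r_l)\setminus Z_l^+$.

The limit of these points lies in $S$ and is within $2r_{l+1}$ of $\omega_{l+1}$. So it lies in no $Z_l$ with $l$ large, a contradiction. ∎

**Theorem 4.4.** *Let $\mathbf P$ be perfect.*

*(i) If $E$ is homogeneous, then $(A,B)$ is strongly stabilizable if and only if (N) and (H) hold and $E$ satisfies (1.2).*

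*(ii) If $\mathbf P$ is a real interval and $A$ is real-analytic near $\mathbf P$, then $(A,B)$ is strongly stabilizable if and only if (N) and (H) hold and $E$ is finite.*

*Proof.* Part (i) combines Proposition 2.3, Lemma 2.4(ii) and Theorems 3.5 and 4.3.

In (ii), $E$ is the projection of the compact semianalytic set $\{(\theta,\omega)\in\mathbf P\times\mathbb R:\det(i\omega-A(\theta))=0\}$. Such a set has finitely many connected components [3]. So $E$ is finite or contains an interval. Theorem 3.5 applies in the first case and Theorem 4.3(i) in the second. ∎

**Example 4.5.** On $\mathbf P=[0,1]$ consider oscillators with a continuous damping $\beta\ge0$:
$$\tfrac{\partial}{\partial t}x=(i\theta-\beta(\theta))x+u.\tag{4.6}$$
The free motion is contractive, and $E$ is the zero set of $\beta$. The map $\theta\mapsto i\theta-\beta(\theta)$ is a homeomorphism onto an arc, so the family is uniformly ensemble reachable by Mergelyan's theorem.

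For $Z\subset\mathbb N$, take
$$E=\Big\{\sum_{k\notin Z}\epsilon_k2^{-k}:\epsilon_k\in\{0,1\}\Big\}.$$
This set is homogeneous, with $d_k\asymp2^{z(k)}$ where $z(k)=\#(Z\cap[1,k])$. Hence (4.6) is strongly stabilizable exactly when $\liminf_k\sum_{j<k}2^{z(j)-z(k)}<\infty$.

* If $Z$ consists of the multiples of an integer, the family is stabilizable.
* If $Z$ consists of the squares, it is not, although $|E|=0$.
* Let $Z=\mathbb N\cap\bigcup_l(N_l,N_l+\log_2N_l]$, with powers of two $N_l\to\infty$ satisfying $N_1\cdots N_{l-1}\le\log N_l$. The test holds along the right ends of the blocks, so the family is stabilizable. Here $d_k\lesssim k\log k$. By the mass distribution principle, $E$ has positive measure for $t\log^\alpha(1/t)$ whenever $\alpha>1$. So Theorem 4.3(i) fails for every $\alpha>1$.

## 5 Countable critical sets

For $N\ge1$ choose $k(N)$ with $N2^{-k(N)/2}\le2^{-N-1}$. Put $E^{N,0}=\{2^{-N}\}$ and
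$$E^{N,j+1}=E^{N,j}\cup\bigcup_{k\ge k(N)}\big\{x\in2^{-k^4}\mathbb Z:\operatorname{dist}(x,E^{N,j})\le2^{-k/2}\big\}.$$
These sets are countable and compact, and so is
$$E=\{0\}\cup\bigcup_NE^{N,N}\subset[0,1].$$
Fix $N$ and write $E^j=E^{N,j}$. For $j<N$ and large $k$,
$$\operatorname{dist}(x,E^j)\le k2^{-k}\quad\Longrightarrow\quad\operatorname{dist}(x,E^{j+1})\le2^{-k^4}.\tag{5.1}$$

Choose a smooth $\beta$ with zero set $E$ and $0\le\beta\le\operatorname{dist}(\cdot,E)$. Put $\lambda(\theta)=i\theta-\beta(\theta)$. Suppose, for a contradiction, that $Fx=\int x\,d\mu$ stabilizes (4.6). Set
$$W(s)=1+\int\frac{d|\mu|}{|s-\lambda|},\qquad D(s)=\operatorname{Re}s\int\frac{d|\mu|}{|s-\lambda|^2},\qquad q=\frac{|G|}W\le1.$$
Since $W\le|G|+2\|FR\|$, (4.4) gives
$$q(s)\gtrsim1\ \text{ if }\operatorname{dist}(\operatorname{Im}s,E)\le\operatorname{Re}s,\qquad\lim_{\delta\downarrow0}W(i\omega+\delta)=\infty\ \text{ for }\omega\in E.\tag{5.2}$$
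The function $\log q$ is superharmonic, because $G$ has no zeros and $W$ is the norm of a holomorphic vector-valued function. We will show that each layer $E^j$ forces $q$ down by a fixed factor.

Implicit constants below do not depend on $N$, $\eta$ or $\varepsilon$, although the meaning of "large $k$" may. We write $W_k(\omega)=W(i\omega+2^{-k})$, and likewise for $D$, $G$ and $q$. For $\eta\in(0,1)$, call $(\omega,k)$ *quiet* if $D_k(\omega)\le\eta W_k(\omega)$. Put
$$\mathcal R(\omega,k)=\{s:2^{-k^3}\le\operatorname{Re}s\le2^{2-k},\ |\operatorname{Im}s-\omega|\le2^{2-k}\}.$$

**Lemma 5.1.** *Let $j<N$, let $k$ be large, and let $\omega\in E^j$ and $s_0\in\mathcal R(\omega,k)$. Then there is a quiet pair $(\omega',l)$ with $\omega'\in E^{j+1}$, $l>k$ and $q_l(\omega')\le e^\eta q(s_0)$.*

*Proof.* Let $L=k^4$. By Lemma 4.1(i), $1+\sum_{l'\le l}D_{l'}\lesssim W_l$. Summing the logarithmic increments of the left side gives
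$$\sum_{l\le L}D_l/W_l\lesssim1+\log W_L.$$
Let $\varpi$ be the Poisson measure of $s_0$ on the line of frequencies. Its density is at most $2^{k^3}$, so $\int W_L\,d\varpi\lesssim L2^{k^3}$. Jensen's inequality yields $\sum_{l\le L}\int D_l/W_l\,d\varpi\lesssim k^3$. Hence some $l\in[L/4,L/2]$ satisfies
$$\varpi\{x:D_l(x)>\tfrac\eta2W_l(x)\}\lesssim\frac1{\eta k}.$$

Consider the rectangle $2^{-l}<\operatorname{Re}s<k2^{-k}$, $|\operatorname{Im}s-\omega|<k2^{-k}$. On its closure $|\log q|\lesssim1$, by (5.1) and (5.2). Its harmonic measure at $s_0$ is $\lesssim\varpi$ on the left side, and it gives mass $O(1/k)$ to the other three sides. By superharmonicity, for large $k$ there is $x\in Q(\omega,k2^{-k})$ with
$$D_l(x)\le\tfrac\eta2W_l(x),\qquad q_l(x)\le e^{\eta/2}q(s_0).$$
By (5.1), some $\omega'\in E^{j+1}$ is within $2^{-L}$ of $x$. Passing from $x$ to $\omega'$ changes $D_l$, $W_l$ and $G_l$ by factors $1+O(2^{-L/2})$. ∎

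**Lemma 5.2.** *There are $\varepsilon>0$ and $\eta\in(0,\varepsilon/2)$, independent of $N$, with the following property. Let $j<N$, let $k_0$ be large, and let $(\omega,k_0)$ be quiet with $\omega\in E^j$. Then $q(s)\le e^{-\varepsilon}q_{k_0}(\omega)$ for some $k\ge k_0$ and some $s\in\mathcal R(\omega,k)$.*

*Proof.* We take $\varepsilon$ small, and then $\eta$ small compared with $\varepsilon$. Write $G_*=G_{k_0}(\omega)$ and $W_*=W_{k_0}(\omega)$.

*Choice of the scale.* Let $\rho_l=2^l|\mu|(Q(\omega,2^{-l}))/W_*$. Since $\beta(\theta)\le|\theta-\omega|$, we have $|i\omega+\delta-\lambda(\theta)|\asymp\delta+|\theta-\omega|$. So for $l\ge k_0$,
$$\frac{D_l}{W_*}\lesssim\eta2^{k_0-l}+\sum_{l'=k_0}^l2^{l'-l}\rho_{l'},\qquad|W_{l+1}-W_l|+|G_{l+1}-G_l|\lesssim D_l.\tag{5.3}$$
As $W_l\to\infty$, the series $\sum\rho_l$ diverges. Let $k\ge k_0$ be the first index with
$$\rho:=\rho_k>\eta(k-k_0+1)^{-2}.$$
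Since $\rho_{k_0}\lesssim\eta$ and $\rho_l\le2\rho_{l-1}$, we have $\rho\asymp\eta(k-k_0+1)^{-2}$. By (5.3), $D_l\lesssim\eta(l-k_0+1)^{-2}W_*$ for $k_0\le l\le k$. Therefore
$$\eta k^{-2}\le\rho\lesssim\eta,\qquad D_k\lesssim\rho W_*,\qquad|G_k-G_*|\lesssim\eta W_*.$$

Let $Q=Q(\omega,2^{-k})$ and $V(s)=W_*^{-1}\int_Qd|\mu|/|s-\lambda|$. Compare $s\in\mathcal R(\omega,k)$ with $i\omega+2^{-k}$. The contribution of $Q$ to $W_k$ is $O(D_k)$, and that of the complement of $Q$ decreases by at most $O(D_k)$. Since $W_k\ge W_*$,
$$W(s)\ge W_*\big(1+V(s)-O(\eta)\big).$$
Suppose the conclusion fails for this $k$. Then the harmonic function $h=\log|G/G_*|+2\varepsilon$ satisfies
$$h\ge\log(1+V)\ge0\quad\text{on }\mathcal R(\omega,k).\tag{5.4}$$

Put $\delta=2^{1-k^3}$. Let $J$ range over the intervals of length at least $\delta$ obtained from $Q$ by repeated bisection into disjoint halves, including $Q$ itself. Let $s_J=|J|+ic_J$, where $c_J$ is the centre of $J$.

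*Upper bound.* Call $J$ *high* if $h(s_J)>3\varepsilon$. The interval $Q$ is not high. If $J$ is high, then $|G(s_J)-G_k|\gtrsim\varepsilon W_*$. By Lemma 4.1(ii), the union of the high intervals has measure $\lesssim\rho|Q|/\varepsilon$.

Since $h\ge0$, we have
$$\int_Jh(\delta+ix)\,dx\lesssim|J|\,h(s_J).$$
For $|J|\ge2\delta$, this follows from the harmonic measure at $s_J$ of the rectangle $\delta<\operatorname{Re}s<2|J|$, $|\operatorname{Im}s-c_J|<|J|$. For $|J|=\delta$ it is Harnack's inequality.

For a maximal high interval, Harnack's inequality and comparison with its parent give $h(s_J)\lesssim\varepsilon$. Outside the high intervals, Harnack's inequality gives $h(\delta+ix)\le C_0\varepsilon$ with an absolute constant $C_0\ge1$. Consequently,
$$\int_Q\big(h(\delta+ix)-C_0\varepsilon\big)_+dx\lesssim\rho|Q|.\tag{5.5}$$

*Lower bound.* Let $a(J)=|\mu|(J)/(W_*|J|)$, so that $a(Q)=\rho/2<\varepsilon$. By (5.1), $\beta\le\delta$ on $Q$. Hence
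$$V(\delta+ix)\gtrsim\sum_{J\ni x}a(J)\qquad(x\in Q).$$
For $t\in[\varepsilon,1]$, select the maximal intervals $J$ with $\sum_{J'\supset J}a(J')>t$. Comparison with the parent gives $a(J)\le2t$ for each of them.

Every other point of $Q$ lies in an interval with $a(J)\le1/(k^3-k)$, since there are more than $k^3-k$ generations. For large $k$, these points carry $|\mu|$-mass at most
$$\frac{W_*|Q|}{k^3-k}\le\frac{\rho W_*|Q|}4.$$
So the selected intervals have total length at least $\rho|Q|/(8t)$. On them, (5.4) gives $h(\delta+ix)\ge ct$ with a constant $c\in(0,1)$. Integrating the distribution function, we find
$$\int_Q\big(h(\delta+ix)-C_0\varepsilon\big)_+dx\gtrsim\rho|Q|\log\frac c{C_0\varepsilon}.$$
For small $\varepsilon$ this contradicts (5.5). ∎

**Theorem 5.3.** *There is a smooth $\beta\ge0$ on $[0,1]$ with countable zero set such that the contractive, uniformly ensemble reachable family (4.6) is not strongly stabilizable.*

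*Proof.* Take $\beta$ as above and suppose that a stabilizing $F$ exists. Fix $\varepsilon$ and $\eta$ from Lemma 5.2, and let $N$ be arbitrary.

Lemma 5.1 gives a quiet pair $(\omega,k)$ with $\omega\in E^1$ and $k$ as large as we wish. Applying Lemmas 5.2 and 5.1 alternately produces quiet pairs over $E^2,\dots,E^N$. In each round, $q$ is multiplied by at most $e^{-\varepsilon/2}$. By (5.2), $1\lesssim e^{-(N-1)\varepsilon/2}$ with a constant independent of $N$. This is impossible. ∎

## 6 Conclusions

On a perfect parameter set, static ensemble feedback cannot create exponential stability, but it can create asymptotic stability in the maximum norm. Theorem 4.4 decides exactly when it does for homogeneous critical sets and for real-analytic drift on an interval.

For arbitrary compact critical sets we have the sufficient condition of Theorem 3.5 and the necessary conditions of Theorem 4.3, but no characterization. Theorem 5.3 shows that a characterization cannot consist in the vanishing of a Hausdorff measure. The exponent $\alpha=1$ in Theorem 4.3(i), discrete time and other state spaces are not treated here.

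## 7 Appendix

*Proof of Lemma 2.4.* For $0\le j\le k$, let $N_{k,j}$ be the largest number of dyadic intervals of length $2^{-k}$ that meet both $S$ and a given interval of length $2^{-j}$. Cover $S$ by the dyadic intervals of length $2^{-k}$ that meet it. Their total length is $\lesssim2^{-k}N_{k,0}$. Grouping them by their distance from $\omega$ shows that the supremum in Definition 1.2(2) is
$$\lesssim\sum_{j=0}^k2^{j-k}N_{k,j}.\tag{7.1}$$

(i) If $S$ is porous, there is $g$ such that, among the $2^g$ descendants of order $g$ of any dyadic interval, at least one misses $S$. Thus $N_{k,j}\lesssim(2^g-1)^{(k-j)/g}$. So (7.1) is bounded and the total length tends to zero.

(ii) The inequalities for $d_k$ follow from $S_r\subset S_{2r}\subset(S_r-r)\cup(S_r+r)$.

A maximal $r$-separated subset of $S$ has $\asymp|S_r|/r$ points. The intervals of radius $r$ around them cover $S$ with bounded overlap. Homogeneity therefore gives $\nu(Q(\omega,r))\asymp r/|S_r|$ for $\omega\in S$. Splitting the integral in (1.2) dyadically gives the discrete form of the test.

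Comparing measures yields $N_{k,j}\lesssim2^{k-j}d_j/d_k$. Under (1.2), the sum (7.1) is thus bounded along a subsequence. Along it $d_k\gtrsim k$, so the total length tends to zero.

(iii) Take a cover as in Definition 1.2(2), and discard the intervals that miss $S'$. Replace each remaining interval by one with twice the radius, centred at one of its points in $S'$. By the Vitali covering lemma, there is a disjoint subfamily whose triples cover $S'$. Call these triples $Q(\omega_j,r_j)$.

Both sums in Definition 1.2(2) have grown by at most a factor $6$, and the intervals $Q(\omega_j,r_j/3)$ are disjoint. For any $\omega$, all but at most one index therefore satisfy $r_j+|\omega-\omega_j|\le4|\omega-\omega_j|$. Take $K=\max\{1,24K_0\}$. ∎
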